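# SYMMETRY IN PLACE OF SMOOTHNESS: WHEN AN INVARIANT RANDOM REGRESSION FUNCTION LIFTS THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins and Ritov showed that, without smoothness, no estimator that ignores the selection probabilities is uniformly consistent for the mean of an outcome missing at random. We study this problem when the outcome regression is a random function and all that is known about its law is invariance under a group of transformations of the $k$ covariates. Outcomes are bounded, selection probabilities are bounded below, and risks are averaged over the regression function. No smoothness is imposed, and the law of the regression function may be chosen by an adversary who knows the design.

We settle the problem for every closed group of rigid motions. If the group is transitive and its identity component fixes no direction, one weighting estimator that ignores the selection probabilities has mean squared error uniformly of order $1/n$. It also attains the standard semi-parametric variance bound. For every other group, no uniformly consistent estimator exists. For stationary isotropic regression functions and $k\ge2$, the risk bound does not depend on $k$. For $k$ dichotomous covariates and invariance under relabelling of their levels, the minimax risk is of exact order $\min(1,k/n)$ when $n\le 2^{k/10}$.

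We also obtain finite-sample confidence intervals and an extension to sequential selection. Finally, for $k\ge2$, almost every rigid motion of any fixed measurable regression function gives a law at which the rate is $n^{-1/2}$ up to a logarithmic factor.

## 1. INTRODUCTION

Robins and Ritov¹ examined the claim that the analyst of a stratified random sample may disregard the selection probabilities. We use their model, allowing any bounded outcome.

There are $n$ independent copies of $(X,R,Y)$, with $X\in[0,1]^k$, $R\in\{0,1\}$ and $Y\in[0,1]$. We observe $(X,R,RY)$. The law $F$ of $X$ is arbitrary. The selection probability satisfies
$$\pi(X)=\Pr(R=1\mid X,Y)\ge\sigma$$
for a given constant $\sigma\in(0,1/4]$. Writing $p(X)=E(Y\mid X)$, we wish to estimate $\psi=\int p\,dF$. Let $W=\{(X_i,R_i):i\le n\}$. As in reference 1, a method is *strict factorization-based* (SFB) if it gives the same answer whether or not $\pi$ is known.

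The Horvitz–Thompson² estimator, which uses $\pi$, has mean squared error at most $1/(\sigma n)$ for every $p$. Robins and Ritov proved that no SFB estimator is uniformly consistent, and that each one converges at best logarithmically at some laws. They concluded that a statistician who ignores $\pi$ cannot guarantee the coverage of shrinking confidence intervals over a lifetime of studies. The theorem remains a principal argument for the special status of randomized experiments.³

The usual escape is to assume that the unknown functions are simple. In Hölder models, $n^{1/2}$-consistency requires the smoothness indices of $p$ and $\pi$ to sum to at least $k/2$.⁴˒⁵ Balancing weights⁶⁻⁹ dispense with assumptions on $\pi$, but their $n^{1/2}$-rate guarantees place $p$, or the error of a preliminary estimate of $p$, in a small class such as a Donsker class. These are the kinds of assumption that Robins and Ritov considered to be of little help when $k$ is large.

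A second escape is Bayesian. If $p$ is drawn from a *known* prior, the posterior ignores $\pi$ and yet is $n^{1/2}$-consistent under that prior.¹⁰ Kernel balancing has a related interpretation for a Gaussian process with a specified covariance.⁶ Such a guarantee says nothing about a function drawn from a different prior. Frequentist guarantees for standard priors again call on smoothness.¹¹

We ask whether it is enough to know a *symmetry* of the law of $p$. For instance, the analyst may hold only that no location or direction in covariate space is special for the outcome. This leaves the covariance of $p$ unknown and allows $p$ to oscillate on arbitrarily fine scales, so that $p$ cannot be learned at any uniform rate. An adversary may also match the scales on which $p$ and $\pi$ oscillate.

In Section 2 we answer this question for all closed groups of rigid motions. There are only two possibilities: a uniform $n^{1/2}$-rate together with the efficient influence function, or no uniform consistency. Translations alone give the second. Translations and rotations together give the first when $k\ge2$, with a constant free of $k$.

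In Section 3 we construct the estimator and its confidence intervals. In Section 4 we find the minimax rate for dichotomous covariates, where symmetry reduces the required sample size from exponential to linear in $k$. In Section 5 we draw consequences for fixed, non-random regression functions. Section 6 treats sequential selection, and Section 7 discusses interpretation and limitations. The longer proofs are in the Appendix.

Several of our tools come from earlier work. Choosing weights to minimize worst-case imbalance plus a quadratic penalty, and analysing them by comparison with inverse probability weights, follows Kallus⁶ and Hirshberg and Wager.⁸ The latter also show that such weights can converge to the inverse probability weights with no smoothness of $\pi$. Maximizing a kernel discrepancy over a family of kernels, and controlling the maximum by $U$-process bounds, is due to Sriperumbudur *et al.*¹² and Ying and Campbell,¹³ building on Nolan and Pollard.¹⁴ The representation of isotropic covariances is Schoenberg's.¹⁵ To our knowledge, the classification of groups, the dimension-free bound over all isotropic laws, efficiency in this model, and the sharp rate of Section 4 are new.

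## 2. INVARIANT MODELS

A rigid motion is a map $g(x)=hx+b$ of $\mathbb R^k$ whose linear part $h$ is an orthogonal matrix. Let $G$ be a closed group of rigid motions, and let $G^\circ$ be its identity component.

*Definition.* An element of the model $\mathcal M(G)$ consists of:

- a law $F$ on $[0,1]^k$;
- a measurable function $\pi\ge\sigma$;
- the law of a jointly measurable random function $p:\mathbb R^k\to[0,1]$ such that $p\circ g$ and $p$ have the same finite-dimensional distributions for each $g\in G$.

The function $p$ is drawn once. The $n$ observations are then generated from $(F,\pi,p)$, with any conditional law for $Y$ that has mean $p(X)$.

The target $\psi=\int p\,dF$ is the mean in the population actually generated. Unless stated otherwise, expectations cover both $p$ and the data. The three ingredients may be chosen together. Once they are fixed, $p$ is independent of $W$. The realized functions $p$ and $\pi$ will typically be correlated under $F$, so the complete case mean is inconsistent.

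Let
$$\mathcal R_n(G)=\inf_{\hat\psi}\ \sup_{\mathcal M(G)}E(\hat\psi-\psi)^2 ,$$
where the infimum is over all estimators that do not use $\pi$. If $G$ is trivial, this is the problem of reference 1.

*Definition.* The group $G$ is *ample* if it acts transitively on $\mathbb R^k$ and no non-zero vector is fixed by the linear parts of all elements of $G^\circ$.

The efficient influence function of the standard theory, whether $\pi$ is known or not, is
$$\mathrm{EIF}=\frac{R}{\pi(X)}\{Y-p(X)\}+p(X)-\psi .$$
Its variance given $p$, denoted $I^{-1}$, is the semi-parametric variance bound.¹ Throughout, $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line.

**Theorem 1.** *(i) Suppose $G$ is ample. There is an SFB estimator $\hat\psi$, depending only on the data, $G$ and $\sigma$, such that for every $n$*
$$\sup_{\mathcal M(G)}E(\hat\psi-\psi)^2\le \frac{C_G}{\sigma^2n}. \tag{1}$$
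*At each element of $\mathcal M(G)$ it satisfies*
$$n^{1/2}(\hat\psi-\psi)=n^{-1/2}\sum_i\mathrm{EIF}_i+o_P(1). \tag{2}$$

*(ii) If $k\ge2$ and $G$ contains all translations and rotations, then $C_G$ may be taken to be an absolute constant.*

*(iii) If $G$ is not ample, then $\mathcal R_n(G)\ge c_G>0$ for every $n$. This holds even if $Y$ is dichotomous and $X$ is known to be uniform.*

*Remark 1.* Parts (i) and (ii) use only the invariance of the second moments $E\{p(x)p(y)\}$. No Gaussian, mixing or ergodicity assumption is made.

*Remark 2.* An ample group can be small. If $k$ is even, it suffices to adjoin to the translations the single circle of rotations $z\mapsto e^{it}z$ of $\mathbb C^{k/2}$. On the other hand, translations together with any finite group of rotations and reflections never suffice. When $k=1$, no group of rigid motions is ample. Example 2 below supplies a substitute.

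## 3. A WEIGHTING ESTIMATOR THAT IGNORES THE DESIGN

We work in a setting more general than $\mathcal M(G)$. The covariates take values in a Borel set $\mathcal X\subset[0,1]^k$, the pair $(F,\pi)$ is fixed, and $p$ is a jointly measurable random function independent of $W$.

### 3.1. Families of kernels

By a *kernel* we mean a function $K(x,y)=\langle T(x),T(y)\rangle$, where $T$ is a measurable map from $\mathcal X$ to the unit ball of a separable Hilbert space. Let $\mathcal K=\{K_\xi\}$ be a family of kernels, jointly measurable in $(\xi,x,y)$. To make suprema measurable, we suppose that every member is the pointwise limit of a sequence from one countable subfamily.

We impose two conditions, with constants $V\ge1$ and $B<\infty$.

**(A)** For every finitely supported probability $Q$ on $\mathcal X^2$ and every $0<\delta\le1$, the family $\mathcal K$ is covered by at most $(e/\delta)^V$ balls of radius $\delta$ in $L_2(Q)$.

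**(B)** There is a measure $S$ of total mass at most $B$ such that, for all finite collections of points $x_i$ and real numbers $v_i$,
$$E\Big\{\sum_iv_ip(x_i)\Big\}^2\le\int\sum_{i,j}v_iv_jK_\xi(x_i,x_j)\,S(d\xi).$$

The measure $S$ is unknown. The entropy condition (A) restricts only the kernels. The realizations of $p$ need not lie in the reproducing kernel Hilbert space of any of them.

We always include the Gaussian kernel $\exp(-|x-y|^2/2)$ in $\mathcal K$. This increases $V$ by at most one.

### 3.2. The weights

Partition the cube into dyadic cells of side $2^{-\ell}$, where $\ell=\lfloor(\log_2n)/(3k)\rfloor$. There are at most $n^{1/3}$ cells. Let $\Pi$ be the orthogonal projection on $\mathbb R^n$ that replaces each coordinate by its average over the subjects in the same cell.

We also write $K$ for the matrix with entries $K(X_i,X_j)$, and we put
$$K^\perp=(I-\Pi)K(I-\Pi),\qquad \|v\|_{\mathcal K}^2=n^{-1}\sup_{K\in\mathcal K}v'Kv .$$
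Euclidean length is denoted by $|v|$. Define
$$\mathrm{pen}(w)=n^{-1}\sup_{K\in\mathcal K}\big[(w-\mathbf 1)'K(w-\mathbf 1)-\sigma^{-1}\operatorname{tr}K^\perp\big]_+ .$$

Let $\hat w$ be the unique minimizer of the strictly convex function
$$\Phi(w)=n^{-1}|w|^2+\mathrm{pen}(w) \tag{3}$$
over vectors with $w_i=0$ whenever $R_i=0$. The estimator is
$$\hat\psi=n^{-1}\sum_i\hat w_iY_i .$$

The weights depend on the data only through $W$, and neither $p$ nor $\pi$ is modelled. The trace term is an allowance for chance imbalance within cells. It is what makes the estimator efficient without an outcome regression.

For interval estimation we need two observable quantities. The first is
$$D^2=n^{-1}B\,\|\hat w-\mathbf 1\|_{\mathcal K}^2+|\hat w|^2/(4n^2).$$
For the second, let $\hat p_i$ be the average of $\hat w_jY_j$ over all subjects in the cell of subject $i$, truncated to $[0,1]$, and set
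$$\hat s^2=n^{-1}\sum_i\{\hat w_i(Y_i-\hat p_i)+\hat p_i-\hat\psi\}^2 .$$

**Theorem 2.** *Suppose (A) and (B) hold. For every $F$ and every $\pi\ge\sigma$:*

*(i) For every $n$, both $E(\hat\psi-\psi)^2$ and $E(D^2)$ are at most $C(1+B)V/(\sigma^2n)$.*

*(ii) With $\psi_n=n^{-1}\sum_ip(X_i)$, we have $E\{(\hat\psi-\psi_n)^2\mid W\}\le D^2$. For every $n$, the interval*
$$\hat\psi\pm(2/\alpha)^{1/2}\{D+(4n)^{-1/2}\} \tag{4}$$
*covers $\psi$ with probability at least $1-\alpha$.*

*(iii) As $n\to\infty$ with everything else fixed, expansion (2) holds and $\hat s^2\to I^{-1}$ in probability. If $I^{-1}>0$ almost surely, the coverage of $\hat\psi\pm z_{\alpha/2}\,\hat s/\sqrt n$ therefore tends to $1-\alpha$.*

Parts (i) and (ii) of Theorem 1 are proved by verifying (A) and (B), with $B=1$, for the kernels
$$K_\xi(x,y)=\int_H\cos\langle\xi,h(x-y)\rangle\,dh,\qquad \xi\in\mathbb R^k. \tag{5}$$
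Here $H$ is the identity component of the subgroup of $G$ that fixes the origin, and $dh$ is its Haar probability measure. The frequency $\xi$ is unrestricted. Without the average over $H$, the cosines would violate (A). For an ample group, the average damps their oscillations enough to restore it.

*Example 1. Systematic confounding.* Let $p=m+Z$, where $k\ge2$, $Z$ is stationary and isotropic, and $|Z|\le1$. Let $m$ be any member of a class of functions bounded by one that satisfies the analogue of (A) on $\mathcal X$ with exponent $V_0$. Logistic regressions are an example. The function $m$ may be chosen to agree as closely as possible with $\pi$. Adding the kernels $m(x)m(y)$ to (5) gives (A) with $V\le C(1+V_0)$ and (B) with $B=4$. Thus symmetry is needed only for the part of $p$ that a working model misses.

*Example 2. Random units of measurement.* Let $p(x)=Z(a_1x_1,\dots,a_kx_k)$. Here $Z$ is jointly measurable and stationary with values in $[0,1]$, and the $a_j$ are independent $N(1,\eta^2)$ variables, independent of $Z$, with $0<\eta\le1$. Then (A) and (B) hold with $B=1$ and $V\le Ck\log(ek/\eta)$; see the Appendix. Stationarity alone is insufficient by Theorem 1(iii), but a slight random rescaling restores the $n^{1/2}$-rate in every dimension.

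*Remark 3. Randomized trials.* Suppose $\sigma\le\pi\le1-\sigma$ and the regression function in each arm satisfies (B). Applying Theorem 2 to both arms gives the same rate, and the efficient influence function, for the average treatment effect. Combining two intervals (4), each with $\alpha/2$ in place of $\alpha$, gives a finite-sample interval for that effect. No assumption on the dependence between the two regression functions is needed.

## 4. DICHOTOMOUS COVARIATES

Robins and Ritov regarded fifty dichotomous covariates as a clear case of the curse of dimensionality. Indeed, when $F$, $\pi$ and $p$ are unrestricted on $N$ strata, uniform consistency requires a sample size of order at least $N/\log N$.¹⁶ Here $N=2^k$.

Let $\mathcal X=\{0,1\}^k$. Suppose that the law of $p$ is unchanged when the two levels of any covariate are interchanged. Equivalently, $p$ is stationary under addition modulo 2. Interactions of all orders are allowed, and each may have its own unknown variance. Let $\mathcal R_{n,k}$ be the minimax risk of SFB estimators over all such laws, all $F$, and all $\pi\ge\sigma$.

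**Theorem 3.** *For all $n$ and $k$,*
$$\mathcal R_{n,k}\le C\sigma^{-2}\min(1,k/n).$$
*If $n\le2^{k/10}$, then also*
$$\mathcal R_{n,k}\ge c\min(1,k/n),$$
*even when $X$ is known to be uniform.*

For fixed $\sigma$ and $k\le n\le2^{k/10}$, ignoring the design thus multiplies the minimax risk by a factor of exact order $k$. Consistent estimation is possible as soon as $n/k\to\infty$, although under a uniform $F$ no two subjects may yet share a stratum.

## 5. FIXED REGRESSION FUNCTIONS

Robins and Ritov showed that the laws at which a given SFB estimator converges slowly are dense, and took this as evidence that failure is typical. Theorem 2 gives a complementary picture. In the spirit of smoothed analysis,¹⁷ we let an adversary choose all the functions and then displace the regression function slightly.

Let $k\ge2$, and let $\hat\psi$ be the estimator of Theorem 1(ii). Let $\tilde\psi$ be the same estimator computed from the first $2^{\lfloor\log_2n\rfloor}$ observations. Rigid motions carry the Haar measure $dh\,db$.

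**Corollary 1.** *Let $\mathcal U$ be any bounded measurable set of rigid motions with positive measure, however small. For any $F$, any $\pi\ge\sigma$ and any Borel function $p^*:\mathbb R^k\to[0,1]$, write $E_g$ for expectation under the fixed law $(F,\pi,p^*\circ g)$.*

*(i) The average of $E_g(\hat\psi-\psi)^2$ over $g\in\mathcal U$ is at most $C_{\mathcal U}/(\sigma^2n)$. The constant depends only on $k$ and $\mathcal U$.*

*(ii) Expansion (2) holds when $g$ is drawn uniformly from $\mathcal U$.*

*(iii) For almost every rigid motion $g$ and every $\delta>0$,*
$$E_g(\tilde\psi-\psi)^2=o\{n^{-1}(\log n)^{1+\delta}\}.$$

*Proof.* We may set $p^*$ to zero outside a ball that contains $g([0,1]^k)$ for all $g\in\mathcal U$. Let $f$ be the unitary Fourier transform of the truncated function. By Plancherel's theorem,
$$\iint\Big\{\sum_iv_ip^*(hx_i+b)\Big\}^2db\,dh=\int|f(\xi)|^2\sum_{i,j}v_iv_jK_\xi(x_i,x_j)\,d\xi .$$
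So $p=p^*\circ g$, with $g$ uniform on $\mathcal U$, satisfies (B). We may take $B$ to be the volume of the ball divided by the measure of $\mathcal U$. Theorem 2 gives (i) and (ii).

Let $r_j(g)$ be the risk at sample size $2^j$. By (i), the series $\sum_{j\ge1}2^jj^{-1-\delta}r_j(g)$ is integrable over $\mathcal U$. Its terms therefore tend to zero almost everywhere. Taking countably many $\mathcal U$ and $\delta$ proves (iii). ∎

Hence, among the rigid displacements of any regression function, those that produce a logarithmic rate form a null set. The same estimator achieves this for every $F$, $\pi$ and $p^*$.

## 6. SEQUENTIAL SELECTION

The risk bound extends to monotone drop-out and to the evaluation of a fixed sequence of treatments. Each subject yields $L_1,R_1,\dots,L_\tau,R_\tau,L_{\tau+1}$, where $1=R_0\ge R_1\ge\dots\ge R_\tau$. The variable $L_{t+1}$ is recorded only if $R_t=1$, and $L_{\tau+1}=Y\in[0,1]$.

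Write $\bar L_t=(L_1,\dots,L_t)$. The probabilities
$$\pi_t(\bar L_t)=\Pr(R_t=1\mid\bar L_t,R_{t-1}=1)\ge\sigma$$
are fixed and unknown. Let $\mu_t$ be the conditional law of $L_t$ given $\bar L_{t-1}$ and $R_{t-1}=1$. These laws may be random. Put $q_{\tau+1}=Y$ and
$$q_t(x)=\int q_{t+1}(x,l)\,\mu_{t+1}(dl\mid x).$$
The target is the g-formula¹⁸ mean $\psi=q_0$.

**Theorem 4.** *Suppose that for each $1\le t\le\tau$, conditionally on $\mu_1,\dots,\mu_t$, the function $q_t$ satisfies (B) for a known family $\mathcal K_t$ satisfying (A). Then there is an estimator that uses none of the $\pi_t$ and has mean squared error at most $(1+B)(CV/\sigma^2)^\tau/n$.*

The estimator balances one time point after another, as in Viviano and Bradic.¹⁹

For an example, let $L_1$ have dimension at least two and let the $\mu_t$ be independent. Suppose each random map $x\mapsto\mu_{t+1}(\cdot\mid x)$ is invariant in law under rigid motions of $x$. A rigid motion of $\bar L_t$ extends to every later history by acting as the identity on the remaining coordinates. Hence $q_t$ is stationary, isotropic and independent of $\mu_1,\dots,\mu_t$. The bound then does not involve the dimensions of the covariates.

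## 7. BAYESIAN PERSPECTIVE AND LIMITATIONS

A Bayesian whose prior for $p$ is independent of the design can ignore $\pi$ and do well under that prior. One might expect a minimax argument to extend this to any convex family of priors. It does not, because the least favourable prior can depend on the design. The stationary laws form a convex family, and Theorem 1(iii) shows that no SFB estimator serves all of them. Theorem 1 identifies the groups for which all Bayesians who share the symmetry can agree on a single $n^{1/2}$-consistent SFB estimator.

The theorem also has a frequency interpretation. Consider an ensemble of studies in which, given $(F,\pi)$, the law of $p$ is invariant under a known ample group. Interval (4) has at least its nominal coverage over this ensemble, and its expected length is uniformly of order $n^{-1/2}$. Robins and Ritov proved that SFB intervals cannot have both properties over arbitrary ensembles. For the sample target $\psi_n$, our error bound even holds conditionally on $W$, as the conditionality principle would ask.

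There are four limitations.

1. Invariance given the design is a substantive assumption. It fails if selection follows realized features of $p$ that are not captured by a working model as in Example 1. The Horvitz–Thompson estimator needs no such assumption.
2. Apart from Corollary 1(iii), the guarantees average over $p$. By reference 1, they cannot hold at every $p$.
3. Expansion (2) is for fixed $k$ and is not claimed to be uniform. The dimension-free constant requires exact invariance of the second moments. The constant for a small displacement in Corollary 1 grows rapidly with $k$.
4. Problem (3) is convex, but evaluating it requires a maximum over kernels. This is a one-dimensional search in the isotropic case and a search over $2^k$ characters in Section 4. We make no claim about running time.

## APPENDIX

### Two lemmas for the upper bounds

Write $\|A\|_F$ for the Frobenius norm.

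**Lemma 1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent with mean zero and $|\varepsilon_i|\le1/\sigma$. Let $\mathcal A$ be a set of $n\times n$ matrices with $\|A\|_F\le\Delta\le1$. Suppose that for each $\delta\le1$ it is covered by $(e/\delta)^V$ Frobenius balls of radius $\delta$. Then*
$$E\sup_{A\in\mathcal A}|\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon|\le C\sigma^{-2}V\Delta\log(e/\Delta). \tag{6}$$
*Consequently, under (A), for any fixed points $x_i$ and numbers $v_i$,*
$$E\sup_{K\in\mathcal K}\sum_{i,j}v_iv_j\varepsilon_i\varepsilon_jK(x_i,x_j)\le C\sigma^{-2}V|v|^2. \tag{7}$$

*Proof.* The variable $Z_A=\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon$ is linear in $A$. Since the operator norm is at most the Frobenius norm, the Hanson–Wright inequality²⁰ gives
$$\Pr\big(|Z_A|>t\sigma^{-2}\|A\|_F\big)\le2\exp\{-c\min(t,t^2)\}.$$
The expected maximum of $|Z_A|$ over $N$ matrices of norm at most $\delta$ is therefore at most $C\sigma^{-2}\delta\log(eN)$.

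Put $\delta_j=2^{-j}\Delta$. Approximate each $A$ by the zero matrix at level $0$, and by the centre of a $\delta_j$-ball at each level $j\ge1$. The increments between levels $j-1$ and $j$ have norm at most $3\delta_j$, and there are at most $(e/\delta_j)^{2V}$ of them. Summing the bounds $C\sigma^{-2}V\delta_j\log(e/\delta_j)$ over $j$ gives (6).

For (7), take $A_{ij}=v_iv_jK(x_i,x_j)/|v|^2$. Frobenius distance between these matrices is $L_2(Q)$ distance between kernels, where $Q$ gives mass $v_i^2v_j^2/|v|^4$ to $(x_i,x_j)$. Apply (6) with $\Delta=1$, and note that $E\varepsilon'A\varepsilon\le\sigma^{-2}$. ∎

**Lemma 2.** *Let $\Lambda\ge1$ and $0<\beta\le1$. Let $\varphi:\mathbb R^m\to[-1,1]$ be $\Lambda$-Lipschitz, with $|\varphi(z)|\le(\Lambda/|z|)^\beta$. Let each $f_j$ range over a vector space of functions of dimension at most $d$, where $d\geq1$. Then the class of functions $\varphi(f_1,\dots,f_m)$ satisfies the covering bound in (A) with*
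$$V=Cmd\,\beta^{-1}\log(e\Lambda m).$$

*Proof.* Truncate each $f_j$ to $[-L,L]$, where $L=\Lambda(4/\delta)^{1/\beta}$. Wherever some coordinate is altered, both the old and the new vector have length at least $L$. The composite function thus changes by at most $\delta/2$.

Each truncated class is a VC-subgraph class of index at most $d+2$, bounded by $L$. For $r\le L$ it is therefore covered by $(CL/r)^{Cd}$ balls of radius $r$ in any $L_2(Q)$; see Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 of reference 21. Take $r=\delta/(2\Lambda\sqrt m)$ and combine the $m$ covers. This gives a $\delta$-cover whose size has logarithm at most $Cmd\log(CL\Lambda\sqrt m/\delta)$, which is at most $V\log(e/\delta)$. ∎

### Proof of Theorem 2

Let $w_i^\circ=R_i/\pi(X_i)$ and $\varepsilon=w^\circ-\mathbf 1$. Given the covariates, the $\varepsilon_i$ are independent with mean zero. Their absolute values and variances are at most $1/\sigma$. We use the decomposition
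$$\hat\psi-\psi=\frac1n\sum_i\hat w_i\{Y_i-p(X_i)\}+\frac1n\sum_i(\hat w_i-1)p(X_i)+(\psi_n-\psi). \tag{8}$$

*Parts (i) and (ii).* Given $W$ and $p$, the first term of (8) has mean zero and variance at most $|\hat w|^2/(4n^2)$. Since $p$ is independent of $W$, condition (B) bounds the second moment of the second term, given $W$, by $B\|\hat w-\mathbf 1\|_{\mathcal K}^2/n$. Hence
$$E\{(\hat\psi-\psi_n)^2\mid W\}\le D^2 .$$
Also $E(\psi_n-\psi)^2\le1/(4n)$. Two applications of Chebyshev's inequality give the coverage of (4).

The vector $w^\circ$ is feasible in (3). By (7),
$$E\Phi(\hat w)\le E\Phi(w^\circ)\le\sigma^{-1}+E\|\varepsilon\|_{\mathcal K}^2\le CV\sigma^{-2}.$$
Since $\operatorname{tr}K^\perp\le n$, we have $\|\hat w-\mathbf 1\|_{\mathcal K}^2\le\mathrm{pen}(\hat w)+\sigma^{-1}$. Therefore
$$E\big(n^{-1}|\hat w|^2+\|\hat w-\mathbf 1\|_{\mathcal K}^2\big)\le CV\sigma^{-2}, \tag{9}$$
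and (i) follows.

*Part (iii).* Put $\kappa=E\{1/\pi(X)\}$. The proof has four steps.

*Step 1: the centred kernels are small.* We claim that
$$n^{-1}E\operatorname{tr}K^\perp\to0\ \text{ for each }K,\qquad \Delta_n:=n^{-1}\sup_K\|K^\perp\|_F=o_P(1). \tag{10}$$

The matrix $K^\perp$ is the Gram matrix of the vectors $T(X_i)$ centred at their cell means. Hence
$$\operatorname{tr}K^\perp\le\sum_i\|T(X_i)-\tilde T(X_i)\|^2$$
for every $\tilde T$ that is constant on cells. Dyadic step functions are dense in the Hilbert-valued space $L_2(F)$, and $\ell\to\infty$. This proves the first claim.

By (A), $\mathcal K$ is totally bounded in $L_2(F\times F)$. Fix a finite $\delta$-net inside $\mathcal K$. The averages $n^{-2}\sum_{i,j}(K-\tilde K)^2(X_i,X_j)$ converge in probability to their population values, uniformly in $K,\tilde K\in\mathcal K$. To see this, note that the diagonal contributes $O(1/n)$. The remaining $U$-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent pairs. To those means the uniform law of large numbers for bounded classes with finite uniform covering numbers applies.²¹

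With probability tending to one, every $K$ is thus within $2\delta n$ of a member of the net in Frobenius norm. The map $K\mapsto K^\perp$ is a Frobenius contraction. For members of the net, $\|K^\perp\|_F\le\operatorname{tr}K^\perp=o_P(n)$. Hence $\Delta_n\le2\delta+o_P(1)$, which proves (10).

*Step 2: comparison weights.* Let
$$w_i^*=w_i^\circ\{1-(\Pi\varepsilon)_i\}.$$
This vector is feasible, and $w^*-\mathbf 1=u-r$, where $u=(I-\Pi)\varepsilon$ and $r_i=\varepsilon_i(\Pi\varepsilon)_i$. As $\Pi$ has rank at most $n^{1/3}$, we have $E|w^*-w^\circ|^2\le\sigma^{-3}n^{1/3}$. Consequently $n^{-1}|w^*|^2=\kappa+o_P(1)$.

Now condition on the covariates. The form $u'Ku=\varepsilon'K^\perp\varepsilon$ has mean at most $\sigma^{-1}\operatorname{tr}K^\perp$. Apply (6) to the matrices $K^\perp/n$ and use (10). This gives
$$n^{-1}\sup_K\big[u'Ku-\sigma^{-1}\operatorname{tr}K^\perp\big]_+=o_P(1).$$
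In particular, $\|u\|_{\mathcal K}=O_P(1)$.

Consider a cell with $n_j\ge1$ subjects. The restriction of $r$ to this cell is the restriction of $\varepsilon$ multiplied by its cell mean. The cell mean has second moment at most $1/(\sigma n_j)$. By (7), the restriction of $\varepsilon$ has expected squared $\mathcal K$-seminorm at most $CV\sigma^{-2}n_j/n$. The triangle and Cauchy–Schwarz inequalities give
$$E\|r\|_{\mathcal K}\le n^{1/3}\{CV/(\sigma^3n)\}^{1/2}\to0 .$$

It follows that $\mathrm{pen}(w^*)=o_P(1)$, and so
$$\Phi(\hat w)\le\Phi(w^*)=\kappa+o_P(1). \tag{11}$$

*Step 3: the weights converge.* Let $f$ be a finite linear combination of translates of the Gaussian kernel. That kernel belongs to $\mathcal K$, so (9) and the Cauchy–Schwarz inequality in its Hilbert space give
$$n^{-1}\sum_i(\hat w_i-1)f(X_i)=O_P(n^{-1/2}).$$
Such functions are dense in $L_2(F)$, and $n^{-1}|\hat w-\mathbf 1|^2=O_P(1)$. Approximating $1/\pi$ by them yields
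$$n^{-1}\sum_i(\hat w_i-1)/\pi(X_i)=o_P(1).$$

Since $\hat w_i=0$ when $R_i=0$, this says that $n^{-1}\hat w'w^\circ=\kappa+o_P(1)$. Also $n^{-1}|w^\circ|^2=\kappa+o_P(1)$. Expanding the square and using (11),
$$0\le n^{-1}|\hat w-w^\circ|^2+\mathrm{pen}(\hat w)=\Phi(\hat w)-\kappa+o_P(1)\le o_P(1). \tag{12}$$

*Step 4: conclusion.* Given $W$, the second moment of $n^{-1/2}\sum_i(\hat w_i-w_i^\circ)\{Y_i-p(X_i)\}$ is at most $|\hat w-w^\circ|^2/(4n)$. By (B), the second moment of $n^{-1/2}\sum_i(\hat w_i-1)p(X_i)$ given $W$ is at most
$$B\,\mathrm{pen}(\hat w)+\sigma^{-1}\int n^{-1}\operatorname{tr}K_\xi^\perp\,S(d\xi).$$
Both bounds are $o_P(1)$, by (10), (12) and dominated convergence. Substitution in (8) proves (2).

For the variance estimator, condition on $p$ and write $\mathbf p=(p(X_i))_{i\le n}$. With products taken coordinatewise,
$$|\hat p-\mathbf p|\le|\hat w-w^\circ|+|\Pi(w^\circ Y-\mathbf p)|+|(I-\Pi)\mathbf p| .$$
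Each term is $o_P(n^{1/2})$. For the first, use (12). For the second, use the rank bound on $\Pi$ and the fact that the $w_i^\circ Y_i-p(X_i)$ are bounded, independent and centred given the covariates. For the third, use the argument of Step 1 with $T=p$.

The terms that are squared in $\hat s^2$ therefore differ from the $\mathrm{EIF}_i$ by $o_P(1)$ in empirical mean square. Hence $\hat s^2\to I^{-1}$ in probability. The central limit theorem, applied given $p$, finishes the proof. ∎

### Proof of Theorem 1, parts (i) and (ii)

*An ample group contains every translation.* The Lie algebra of $G$ consists of vector fields $x\mapsto Ax+b$ with $A$ skew-symmetric. Let $\mathcal T\subset\mathbb R^k$ be the subspace of constant fields in it. Let $P$ be the projection onto the orthogonal complement of $\mathcal T$. The linear parts of elements of $G$ preserve $\mathcal T$, so they and the matrices $A$ commute with $P$.

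Two fields with the same $A$ differ by an element of $\mathcal T$. Thus $v_A(x)=P(Ax+b)$ is well defined and linear in $A$. Choose a Frobenius-orthonormal basis $A_1,\dots,A_r$ for the space of these matrices, and set
$$\mathcal E(x)=\sum_j|v_{A_j}(x)|^2 .$$
This does not depend on the basis.

If $g\in G$ has linear part $h$, then $v_{hAh^{-1}}(gx)=hv_A(x)$. Conjugation by $h$ carries orthonormal bases to orthonormal bases, so $\mathcal E(gx)=\mathcal E(x)$. By transitivity, $\mathcal E$ is constant. Its quadratic part $\sum_j|A_jPx|^2$ must vanish. Every vector in the range of $P$ is then fixed by the linear parts of $G^\circ$, and ampleness forces $P=0$.

So $G$ contains all translations. The group $H$ in (5) is therefore the group of linear parts of $G^\circ$. It is compact and connected, and it fixes no non-zero vector.

*Condition (B).* By stationarity, $E\{p(x)p(y)\}=\Gamma(x-y)$ for a positive definite function $\Gamma$. We have
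$$2\{\Gamma(0)-\Gamma(u)\}=E\int_{[0,1]^k}\{p(x+u)-p(x)\}^2dx .$$
This tends to zero with $u$, by continuity of translation in $L_2$ and dominated convergence. So $\Gamma$ is continuous. Bochner's theorem gives
$$\Gamma(u)=\int\cos\langle\xi,u\rangle\,S(d\xi),$$
where $S$ has mass $\Gamma(0)\le1$. Since $\Gamma(hu)=\Gamma(u)$ for $h\in H$, averaging over $H$ yields (B) for the kernels (5), with $B=1$. These are kernels in our sense, with $T(x)$ the function $h\mapsto(\cos\langle\xi,hx\rangle,\sin\langle\xi,hx\rangle)$.

*Condition (A) for a general ample group.* Let $\mathcal L$ be the linear span of $H$ in the space of matrices, with the Frobenius inner product. For $M\in\mathcal L$ put
$$\varphi(M)=\int_H\cos\langle M,h\rangle\,dh .$$
This function is $\sqrt k$-Lipschitz.

The matrix $\int h\,dh$ is the projection onto the vectors fixed by $H$, so it is zero. If $\langle M,h\rangle$ is constant on $H$, that constant is therefore zero, and $M=0$. Thus $H$ is a compact, connected, real-analytic submanifold of $\mathcal L$ that lies in no affine hyperplane. Such a manifold is of finite type, and the Fourier transform of its surface measure is $O(|M|^{-\beta})$ for some $\beta>0$ (reference 22, Chapter VIII, Section 3.2, Theorem 2). Haar measure on $H$ is normalized surface measure, so $\varphi$ satisfies the hypotheses of Lemma 2.

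Now $K_\xi(x,y)$ is $\varphi$ evaluated at the projection of $\xi(x-y)'$ onto $\mathcal L$. In an orthonormal basis, this projection has at most $k^2$ coordinates, each linear in $\xi$. Lemma 2 with $d=k$ gives (A), with $V$ depending only on $G$. Theorem 2 now proves (i).

*Condition (A) for all rotations.* If $H=SO(k)$ with $k\ge2$, then
$$K_\xi(x,y)=\varphi_k\big(k^{-1/2}|\xi|\,|x-y|\big),\qquad \varphi_k(z)=E\cos(z\sqrt k\,U_1),$$
where $U$ is uniform on the unit sphere. Since $E(kU_1^2)=1$, the function $\varphi_k$ is 1-Lipschitz.

For $k=2$, $\varphi_2(z)$ is the Bessel function $J_0(\sqrt2z)$, whose absolute value is at most $|z|^{-1/2}$. For $k\ge3$, the density of $\sqrt k\,U_1$ is proportional to $(1-v^2/k)^{(k-3)/2}$ on $[-\sqrt k,\sqrt k]$. It is unimodal, with maximum
$$\Big\{\sqrt k\ \mathrm{Beta}\big(\tfrac12,\tfrac{k-1}2\big)\Big\}^{-1}\le\tfrac12 .$$
Its total variation is thus at most one, and integration by parts gives $|\varphi_k(z)|\le1/|z|$.

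In all cases $|\varphi_k(z)|\le|z|^{-1/2}$. The functions $t|x-y|$, $t\in\mathbb R$, form a one-dimensional space. Lemma 2 applies with $m=d=\Lambda=1$ and $\beta=1/2$, so $V$ is an absolute constant. This proves (ii). ∎

*Verification of Example 2.* Apply Bochner's theorem to $Z$ as above and average over the $a_j$. This gives (B) for the kernels
$$\varphi\{\xi_1(x_1-y_1),\dots,\xi_k(x_k-y_k)\},\qquad \varphi(z)=\cos\Big(\sum_jz_j\Big)e^{-\eta^2|z|^2/2}.$$
Use Lemma 2 with $m=k$, $d=\beta=1$ and $\Lambda=2\sqrt k/\eta$. ∎

### A lemma for the lower bounds

**Lemma 3.** *Let $t$ be uniform on $[3/8,5/8]$. Let $\gamma$ be independent of $t$ and symmetric about zero, with $|\gamma|\le1/16$. Suppose the law of the data given $(t,\gamma)$ depends only on $t+\gamma$. Then for every estimator and every $r>0$,*
$$\Pr(|\hat\psi-t|\ge r)\ge\tfrac14\Pr(|\gamma|\ge r).$$

*Proof.* Whatever the value of $\gamma$, the sum $z=t+\gamma$ falls in $[7/16,9/16]$ with probability $1/2$. Given such a $z$, the value of $|\gamma|$, and the data, the two possibilities $t=z\pm|\gamma|$ are equally likely. Any estimate is at distance at least $|\gamma|$ from one of them. ∎

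In both lower bounds $X$ is uniform, and $R$ and $Y$ are independent Bernoulli variables given $X$ and $p$. As in reference 1, we hide an association between $\pi$ and $p$ in oscillations that the sample cannot resolve. The additional requirement here is that the law of $p$ remain invariant given $\pi$.

### Proof of Theorem 1, part (iii)

Let $U:\mathbb R^k\to\mathbb R$ be a measurable function such that $U(X)$ has no atoms. Draw $m$ uniformly from $\{1,\dots,M\}$, an angle $\theta$ uniformly from the circle, and $t$ as in Lemma 3, all independently. Put
$$\pi(x)=\tfrac12+\tfrac14\cos\{mU(x)\},\qquad p(x)=t+\tfrac14\cos\{mU(x)+\theta\}. \tag{13}$$

Fix $n$ and let $M\to\infty$. Almost surely, $U(X_1),\dots,U(X_n)$ and the period of the cosine are rationally independent. By Weyl's theorem, the angles $mU(X_i)$ then become independent and uniform, given the covariates.

There are only $3^n$ possible outcome patterns. By dominated convergence, the law of the data given $(t,\theta)$ therefore converges in total variation. In the limit the observations are independent and identically distributed, $(R,RY)$ is independent of $X$, and
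$$\Pr(R=1)=\tfrac12,\qquad\Pr(RY=1)=\tfrac12(t+\gamma),\qquad\gamma=\tfrac1{16}\cos\theta .$$

Moreover, with $X'$ an independent copy of $X$,
$$E(\psi-t)^2\le\frac1{16M}\sum_{m\le M}E\cos[m\{U(X)-U(X')\}]\to0,$$
because $U(X)$ has no atoms. Lemma 3 with $r=1/32$ now gives
$$\liminf_{M\to\infty}\Pr(|\hat\psi-\psi|\ge1/64)\ge1/6 \tag{14}$$
for every estimator. It remains to place (13) inside $\mathcal M(G)$ for each fixed $m$.

*Case 1: $G$ is not transitive.* The orbit of the origin is a closed submanifold, because $G$ is closed. If it had dimension $k$, it would be open and hence all of $\mathbb R^k$. So it is Lebesgue null.

Let $U(x)$ be the distance from $x$ to this orbit. The function $U$ is Lipschitz, and its gradient has length one almost everywhere off the orbit. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $U(X)$ has no atoms. Since $U$ is $G$-invariant, so is every $p$ in (13). Thus (14) bounds the minimax risk away from zero.

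*Case 2: $G$ is transitive and the linear parts of $G^\circ$ fix a unit vector $v$.* The orbits of $G^\circ$ are open, so $G^\circ$ is also transitive. Every coset of $G^\circ$ therefore meets the compact stabilizer of the origin, and $G/G^\circ$ is finite. Hence $v$ has a finite orbit $\{v_1,\dots,v_N\}$ under the linear parts of $G$.

Take $U(x)=\langle v,x\rangle$ in the definition of $\pi$. In the definition of $p$, use $\langle v_j,x\rangle$ instead, with $j$ uniform on $\{1,\dots,N\}$ and independent of everything else. An element of $G$ permutes the $v_j$ and shifts the uniform phase, so the law of $p$ given $m$ is invariant. With probability $1/N$ we have $v_j=v$, and on that event (14) applies. The minimax risk is at least $c/N$. ∎

### Proof of Theorem 3

For $\xi\in\{0,1\}^k$, let $\chi_\xi(x)=(-1)^{\langle\xi,x\rangle}$.

*Upper bound.* Stationarity gives
$$E\{p(x)p(y)\}=\sum_\xi S(\xi)\chi_\xi(x)\chi_\xi(y),$$
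with $S(\xi)\ge0$ and $\sum_\xi S(\xi)\le1$. The $2^k$ kernels $\chi_\xi(x)\chi_\xi(y)$, together with the Gaussian kernel, satisfy (A) with $V=k+1$. Apply Theorem 2(i), and note that the constant estimate $1/2$ has risk at most $1/4$.

*Lower bound.* The submodel in which $p$ is an unknown constant gives the bound $c/n$. We may therefore assume that $k$ exceeds any given absolute constant.

Put
$$s=\max(16,\lceil300n/k\rceil),\qquad a(u)=\sin\Big(s^{-1/2}\sum_{j\le s}u_j\Big),\quad u\in\{-1,1\}^s .$$
Draw frequencies $\xi_1,\dots,\xi_s$ uniformly, a sign vector $\omega\in\{-1,1\}^s$ uniformly, and $t$ as in Lemma 3, all independently. With $u_j(x)=\chi_{\xi_j}(x)$, set
$$\pi(x)=\tfrac12+\tfrac14a\{u(x)\},\qquad p(x)=t+\tfrac14a\{\omega u(x)\},$$
where $\omega u$ is the coordinatewise product. Translating $x$ multiplies $\omega$ by a fixed sign vector. Thus, given the frequencies, $\pi$ is fixed and $p$ is stationary.

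*Step 1: the frequencies cannot be detected.* Fix $(t,\omega)$. Let $P_j$ be the law of the data, averaged over the frequencies, when $u_{j+1},\dots,u_s$ are replaced for each subject by fresh independent fair signs. The actual law is $P_s$. We compare $P_j$ with $P_{j-1}$ conditionally on $\xi_1,\dots,\xi_{j-1}$.

The three possible values $o$ of $(R,RY)$ each have probability at least $1/32$ given the signs. Changing one sign alters each probability by at most $s^{-1/2}$. Let $f_o(x)$ be the probability of $o$ given $X=x$ under $P_{j-1}$. Under $P_j$, given $\xi_j$, that probability is
$$f_o(x)+\chi_{\xi_j}(x)d_o(x),\qquad |d_o|\le\tfrac12s^{-1/2},\qquad\sum_od_o=0 .$$

Let $q=\sum_od_o^2/f_o$, so that $0\le q\le24/s$. Let $\hat q(\zeta)=E\{q(X)\chi_\zeta(X)\}$. The second moment of the likelihood ratio of the two conditional laws is
$$2^{-k}\sum_\zeta\{1+\hat q(\zeta)\}^n .$$

We have $|\hat q(\zeta)|\le24/s$. Parseval's identity and the Cauchy–Schwarz inequality give $2^{-k}\sum_\zeta|\hat q(\zeta)|\le2^{-k/2}\cdot24/s$. Put $\lambda=24n/s$ and use the inequality $(1+z)^n-1\le n|z|e^{n|z|}$. The chi-squared divergence is then at most $2^{-k/2}\lambda e^\lambda\le2^{-k/2}e^{2\lambda}$.

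Our choice of $s$ gives $e^\lambda\le2^{k/8}$. Summing over $j$, the total variation distance between $P_s$ and $P_0$ is at most
$$s\,2^{-k/4}e^\lambda\le s\,2^{-k/8}. \tag{15}$$
This tends to zero as $k\to\infty$, uniformly over $n\le2^{k/10}$.

*Step 2: $t$ is confounded under $P_0$.* Under $P_0$, the pair $(R,RY)$ is independent of $X$, and
$$\Pr(R=1)=\tfrac12,\qquad\Pr(RY=1)=\tfrac12(t+\gamma),\qquad\gamma=\tfrac18E_u\{a(u)a(\omega u)\},$$
where $u$ is a uniform sign vector.

Write $\cos(2s^{-1/2})=e^{-\beta}$. Since $s\ge16$, we have $2/s\le\beta\le4/s$. Let $J$ be the number of negative coordinates of $\omega$. The product formula for sines gives
$$8\gamma=\tfrac12\{e^{-\beta J}-e^{-\beta(s-J)}\}=e^{-\beta s/2}\sinh\Big(\frac\beta2\sum_j\omega_j\Big).$$
Thus $\gamma$ is symmetric, $|\gamma|\le1/16$, and $|\gamma|\ge e^{-2}|\sum_j\omega_j|/(8s)$.

By the Paley–Zygmund inequality, $|\sum_j\omega_j|\ge\sqrt s/2$ with probability at least $3/16$. Put $r=e^{-2}/(16\sqrt s)$. Lemma 3 shows that every estimator has $\Pr(|\hat\psi-t|\ge r)\ge3/64$ when the data follow $P_0$.

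*Step 3: $\psi$ is close to $t$.* Under the draw of the frequencies, $u(x)$ is uniform for each $x\ne0$. The vectors $u(x)$ and $u(y)$ are independent for $x\ne y$. Since $a$ has mean zero, only the diagonal terms contribute to the second moment of $\psi-t$, and $E(\psi-t)^2\le2^{-k}/16$. Hence
$$\Pr(|\psi-t|>r/2)\le Cs2^{-k}.$$

Combining this with (15) and Step 2 gives $\Pr(|\hat\psi-\psi|\ge r/2)\ge1/32$ for all sufficiently large $k$. The risk averaged over the frequencies is thus at least $r^2/128\ge c\min(1,k/n)$. The maximum risk is no smaller. ∎

### Proof of Theorem 4

Put $w_0=\mathbf 1$. For $t=1,\dots,\tau$, let $w_t$ minimize
$$n^{-1}|w|^2+\|w-w_{t-1}\|^2_{\mathcal K_t}$$
over vectors supported on $\{i:R_{ti}=1\}$. The kernels are evaluated at the histories $\bar L_{ti}$. Only subjects with $R_{t-1,i}=1$ enter, so the criterion is observable.

Compare $w_t$ with the vector whose entries are $w_{t-1,i}R_{ti}/\pi_t(\bar L_{ti})$. Apply (7) with $v=w_{t-1}$, conditionally on the data preceding $R_t$. The conditional expectation of the minimum is at most $CV\sigma^{-2}n^{-1}|w_{t-1}|^2$. By induction,
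$$E\big(n^{-1}|w_t|^2+\|w_t-w_{t-1}\|_{\mathcal K_t}^2\big)\le(CV/\sigma^2)^t. \tag{16}$$

Let $\hat\psi=n^{-1}\sum_iw_{\tau i}Y_i$, and write $q_{ti}=q_t(\bar L_{ti})$. Telescoping gives
$$\hat\psi-\psi=\sum_{t=1}^{\tau}\frac1n\sum_i(w_{ti}-w_{t-1,i})q_{ti}+\sum_{t=0}^{\tau}\frac1n\sum_iw_{ti}(q_{t+1,i}-q_{ti}).$$

Given $\mu_1,\dots,\mu_t$, the function $q_t$ is independent of the data up to and including $R_t$. By (B), the $t$th term of the first sum has second moment at most $B\,E\|w_t-w_{t-1}\|_{\mathcal K_t}^2/n$.

Given those data and all the $\mu_j$, the differences $q_{t+1,i}-q_{ti}$ for subjects with $R_{ti}=1$ are independent, centred and bounded by one. So the $t$th term of the second sum has second moment at most $E|w_t|^2/n^2$.

Apply (16) and Minkowski's inequality, and absorb the factor $(2\tau+1)^2$ into $C^\tau$. ∎
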